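# A short proof of the exact formula of an error bound factor for a generalized linear complementarity problem

Claude

*Autonomous unpublished manuscript*

This paper deals with the factor in the Chen–Xiang upper error bound for a generalized linear complementarity problem defined by two square matrices, all of whose rowwise convex combinations are nonsingular. Dussault and Gilbert showed that the $\ell_\infty$ norm of the inverse of these combinations is maximized by weights in $\{0,1\}$ and, more precisely, that an optimal weight in $(0,1)$ can be moved anywhere in $[0,1]$ without losing optimality. We prove both claims in a few lines, from Cramer's rule and the derivative of a quotient of two affine functions. Under the corresponding nonsingularity assumption, the argument extends to any norm and to any finite number of matrices.

**Keywords:** Cramer's rule, error bound, extreme diagonal matrix, linear complementarity problem, matrix inverse norm, rowwise convex combination of matrices.

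**AMS MSC 2020:** 15A09, 15A60, 65F35, 90C33.

**Table of contents**

1. Introduction
2. Background
3. Finitely computable error bound factors
4. Discussion

# 1 Introduction

An error bound converts a residual, which is observable, into an estimate of the distance to a solution, which is not. To use it quantitatively, one must be able to evaluate its constant. This paper gives an elementary proof of the theorem of Dussault and Gilbert [3; 2021] that reduces this evaluation to a finite computation for the bound of Chen and Xiang [2; 2006].

Given $A,B\in\mathbb{R}^{n\times n}$ and $a,b\in\mathbb{R}^n$, the *generalized linear complementarity problem* (LCP) asks for an $x\in\mathbb{R}^n$ such that

$$0\leqslant (Ax+a)\perp(Bx+b)\geqslant 0. \tag{1.1}$$

Let $[0,I]$ be the set of diagonal matrices whose diagonal entries lie in $[0,1]$, and let $\mathrm{ext}[0,I]$ be the set of those whose diagonal entries lie in $\{0,1\}$. The *rowwise convex combinations* of $A$ and $B$ are the matrices

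$$C_D:=(I-D)A+DB,\qquad D\in[0,I].$$

Our standing assumption is that

$$C_D \text{ is nonsingular for every } D\in[0,I]. \tag{1.2}$$

It is equivalent to the unique solvability of (1.1) for all $a$ and $b$ [3; proposition 3.1]. The solution $\bar x$ then satisfies the Chen–Xiang bound [2], [3; proposition 3.2]

$$\forall\,x\in\mathbb{R}^n:\quad \|x-\bar x\|_\infty\leqslant\beta\,\|\min(Ax+a,Bx+b)\|_\infty,$$

in which the minimum is componentwise and the *upper error bound factor* is

$$\beta:=\max_{D\in[0,I]}\|C_D^{-1}\|_\infty. \tag{1.3}$$

These two facts explain the interest of $\beta$, but they are not used in our proofs.

The main result of [3], its proposition 3.4, makes two claims. First, a solution to (1.3) with a diagonal entry in $(0,1)$ is still a solution when this entry is given any other value in $[0,1]$. Second,

$$\beta=\max_{D\in\mathrm{ext}[0,I]}\|C_D^{-1}\|_\infty. \tag{1.4}$$

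Dussault and Gilbert note that (1.4) follows from monotonicity when $n=1$, and that $D_{kk}\mapsto\|C_D^{-1}\|_\infty$ need not be monotone when $n>1$. They proceed instead by min-max duality and a possibly infinite iteration.

The closest other work, and the shortest earlier argument that we know, is due to Zamani and Hladík [7; proposition 2.3]. For absolute value equations, they show that a scaled $p$-norm of $(G-\mathrm{Diag}(d))^{-1}$ is maximized over $d\in[-1,1]^n$ at a vertex, provided all these inverses exist. They combine the Sherman–Morrison formula, a monotone change of variable and the convexity of the norm. Their method can be adapted to (1.3), as explained in section 4.1.

Our observation is that the argument for $n=1$ works in every dimension, once the norm is replaced by one signed row sum of $C_D^{-1}$, chosen at the maximizer and then kept fixed. This sum is a quotient of two affine functions of $D_{kk}$, so it cannot have an interior maximizer unless it is constant.

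The linear-fractional dependence used here is classical. It is known in circuit theory as Bode's bilinear theorem [1], and related vertex results for the solutions of linear systems are standard in interval analysis; see [5] and [4; section 10]. Our contribution is only to show that the whole theorem of [3] follows from it directly.

Section 2 establishes the two elementary facts that we need. Section 3 proves the theorem and then extends it. Section 4 compares the proof with the earlier ones, illustrates it and comments on complexity.

### Notation

We set $[1:n]:=\{1,\ldots,n\}$ and write $X_{i:}$ for the $i$th row of a matrix $X$.

# 2 Background

This section contains one fact on the $\ell_\infty$ norm and one on matrices with a single variable row. Neither is new. Both are proved, so that the full length of the argument is visible.

## 2.1 The norm as a signed row sum

Recall that $\|X\|_\infty=\max_i\sum_j|X_{ij}|$. Given $\bar X\in\mathbb{R}^{n\times n}$, take a row $i$ attaining this maximum for $\bar X$, and signs $w_j\in\{-1,1\}$ such that $w_j\bar X_{ij}=|\bar X_{ij}|$. The linear form $L(X):=\sum_j w_jX_{ij}$ then satisfies

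$$L(\bar X)=\|\bar X\|_\infty\qquad\text{and}\qquad L(X)\leqslant\|X\|_\infty\quad\text{for all }X\in\mathbb{R}^{n\times n}. \tag{2.1}$$

## 2.2 Inverse of a matrix with one variable row

**Lemma 2.1 (one variable row)** *For $t\in[0,1]$, let $C(t)\in\mathbb{R}^{n\times n}$ be nonsingular, with one row affine in $t$ and the other rows independent of $t$. Let $L$ be a linear form on $\mathbb{R}^{n\times n}$. If $f(t):=L(C(t)^{-1})$ has a maximizer in $(0,1)$, then $f$ is constant on $[0,1]$.*

PROOF. A determinant is linear in each row, so $\det C(t)$ and all the cofactors of $C(t)$ are affine in $t$. By Cramer's rule, each entry of $C(t)^{-1}$ is a cofactor divided by $\det C(t)=:q_0+q_1t\neq0$. Hence, for some constants $p_0$ and $p_1$,

$$f(t)=\frac{p_0+p_1t}{q_0+q_1t}\qquad\text{and}\qquad f'(t)=\frac{p_1q_0-p_0q_1}{(q_0+q_1t)^2}.$$

The derivative vanishes at the interior maximizer, hence everywhere. □

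# 3 Finitely computable error bound factors

Section 3.1 proves [3; proposition 3.4] in full. Section 3.2 is a complement, on which that proof does not depend.

## 3.1 Computation of the upper factor

Problem (1.3) has a solution, since it maximizes a continuous function on a compact set.

**Proposition 3.1 (Dussault–Gilbert)** *Let $A,B\in\mathbb{R}^{n\times n}$ satisfy (1.2). If $\bar D$ is a solution to (1.3) and $\bar D_{kk}\in(0,1)$ for some $k\in[1:n]$, then replacing $\bar D_{kk}$ by any $t\in[0,1]$ gives a solution to (1.3). Consequently, (1.4) holds.*

PROOF. Let $C(t)$ be the matrix $C_{\bar D}$ with $\bar t:=\bar D_{kk}$ replaced by $t\in[0,1]$. It is nonsingular by (1.2), and only its $k$th row $(1-t)A_{k:}+tB_{k:}$ depends on $t$. Take $L$ as in (2.1) for $\bar X=C(\bar t)^{-1}$. Then, for all $t\in[0,1]$,

$$f(t):=L(C(t)^{-1})\;\leqslant\;\|C(t)^{-1}\|_\infty\;\leqslant\;\beta\;=\;f(\bar t). \tag{3.1}$$

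Thus $\bar t\in(0,1)$ maximizes $f$, and $f$ is constant by lemma 2.1. Both inequalities in (3.1) are therefore equalities, which is the first claim.

To get (1.4), start from any solution to (1.3) and set its diagonal entries lying in $(0,1)$ to $0$, one after the other. □

## 3.2 Other norms and more matrices

Let $A_0,\ldots,A_m\in\mathbb{R}^{n\times n}$, with $m\geqslant1$. Denote by $\mathcal C$ the compact convex set of matrices whose $k$th row is, for each $k$, a convex combination of $(A_0)_{k:},\ldots,(A_m)_{k:}$. Denote by $\mathcal E\subseteq\mathcal C$ the finite set of matrices whose $k$th row is, for each $k$, one of these rows.

**Proposition 3.2 (any norm, several matrices)** *Assume that every matrix in $\mathcal C$ is nonsingular, and let $\|\cdot\|$ be any norm on $\mathbb{R}^{n\times n}$.*

1) *Let $P,Q\in\mathcal C$ differ in at most one row. If $C(t):=(1-t)P+tQ$ maximizes $C\mapsto\|C^{-1}\|$ on $\mathcal C$ for some $t=\bar t\in(0,1)$, then it does so for all $t\in[0,1]$.*

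2) *One has $\max_{C\in\mathcal C}\|C^{-1}\|=\max_{C\in\mathcal E}\|C^{-1}\|$.*

PROOF. 1) By the finite-dimensional Hahn–Banach theorem, there is a linear form $L$ such that $L\leqslant\|\cdot\|$, with equality at $C(\bar t)^{-1}$. Then (3.1) holds for this norm, with $\beta$ replaced by $\max_{C\in\mathcal C}\|C^{-1}\|$. Lemma 2.1 again turns its inequalities into equalities.

2) Let $\bar C$ be a maximizer on $\mathcal C$, and write its $k$th row as a convex combination $\sum_j\lambda_j(A_j)_{k:}$. If this row is none of the $(A_j)_{k:}$, some $\lambda_j$ lies in $(0,1)$. For this $j$,

$$\bar C_{k:}=(1-\lambda_j)\,u+\lambda_j(A_j)_{k:},$$

where $u$ is a convex combination of the rows $(A_l)_{k:}$, $l\ne j$. By point 1, replacing $\bar C_{k:}$ by $(A_j)_{k:}$ preserves optimality. Doing so for $k=1,\ldots,n$ yields a maximizer in $\mathcal E$. □

This proposition applies to the extended vertical LCP $\min_{0\leqslant j\leqslant m}(A_jx+a_j)=0$. In that setting, its assumption is equivalent to the *row $\mathcal W$-property* [6; lemma 3.4].

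Wu and Wang [6; 2022] obtain for this problem the upper error bound factor $\max_{C\in\mathcal C}\|C^{-1}\|$. The earlier factor of Zhang, Chen and Xiu [8; 2009], in the form given in [6; proposition 2.3], is the maximum of $\|C^{-1}\|$ on the set $\mathcal C_2\subseteq\mathcal C$ of matrices in which each row combines only two of the $m+1$ available rows. The conclusion of [6] reports that the two factors agree in numerical experiments and asks for a proof. Since $\mathcal E\subseteq\mathcal C_2\subseteq\mathcal C$, point 2 provides one.

# 4 Discussion

## 4.1 Comparison with the earlier proofs

The proof in [3] rewrites $1/\beta$ as a min-max value and establishes a strong duality lemma for separable functions. It also describes all the vectors at which the norm of an inverse is attained; the sign vector of section 2.1 already appears there [3; corollary 2.2]. It then distinguishes two cases. In the second one, the diagonal matrix and an extremal vector are updated alternately, and a contraction estimate allows a passage to the limit. In section 3.1, one sign vector is chosen once, and there is no case distinction or limit.

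The statement of Zamani and Hladík [7] concerns the case $A=G+I$, $B=G-I$, and asserts only the existence of an optimal vertex. For a fair comparison, here is what their method requires to yield proposition 3.1. Write $C(t)=C(0)+t\,e^kh^{\mathsf T}$, where $e^k$ is the $k$th basis vector and $h^{\mathsf T}=(B-A)_{k:}$, and set $c:=h^{\mathsf T}C(0)^{-1}e^k$.

1. Deduce from (1.2) that $1+ct\neq0$ on $[0,1]$.
2. Apply the Sherman–Morrison formula to get
$$C(t)^{-1}=C(0)^{-1}-\frac{t}{1+ct}\,C(0)^{-1}e^kh^{\mathsf T}C(0)^{-1}.$$
3. Show that $s=t/(1+ct)$ is a strictly monotone change of variable, so that interior points correspond to interior points.
4. Observe that the norm is convex in $s$ (it need not be convex in $t$; see section 4.2).
5. Use the fact that a convex function with an interior maximizer is constant.

Our proof shares with this one the elementary study of a linear fraction in step 3. The other steps give way to Cramer's rule and a choice of signs. No update of the inverse is computed, since the coefficients of $f$ are irrelevant. The denominator is $\det C(t)$, whose nonvanishing is the assumption itself. No change of variable or property of convex functions is needed, since (3.1) traps the norm between two equal numbers. The argument of [7] is already short, so the gain over it is naturally smaller than the gain over [3].

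## 4.2 Illustration of the proof of proposition 3.1

Both examples below use $A=I$ and a matrix $B$ taken from [3; sections 4.2 and 4.3].

The first one shows why it helps to fix a row sum. For

$$B=\begin{pmatrix}1/2&1\\-1&1/2\end{pmatrix}\qquad\text{and}\qquad D=\mathrm{Diag}(t,1/2),$$

one finds

$$C_D^{-1}=\frac1{6+t}\begin{pmatrix}6&-8t\\4&8-4t\end{pmatrix}\qquad\text{and}\qquad\|C_D^{-1}\|_\infty=\max\left(\frac{6+8t}{6+t},\,\frac{12-4t}{6+t}\right).$$

The norm takes the values $2$, $20/13$ and $2$ at $t=0$, $1/2$ and $1$, and it is strictly concave on $[1/2,1]$. It is therefore neither monotone, nor concave, nor convex on $[0,1]$. Each of the two row sums, however, is a monotone linear fraction.

The second example is the one on which the iteration of [3] is illustrated. For

$$B=\begin{pmatrix}1/2&0\\3&5\end{pmatrix},$$

the first row of $C_D^{-1}$ has $\ell_1$ norm $2/(2-D_{11})\leqslant2$, and the second has $\ell_1$ norm at most $(1+6D_{22})/(1+4D_{22})\leqslant7/5$. Hence $\beta=2$ and $\bar D=\mathrm{Diag}(1,3/4)$ is optimal. With $k=2$, the proof may take $L(X)=X_{11}+X_{12}$. Then $f\equiv2$, which shows at once that $\mathrm{Diag}(1,t)$ is optimal for all $t\in[0,1]$.

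## 4.3 Complexity issues

The bitlength estimate of $\beta$ in [3; section 4.4] uses the main theorem only through (1.4), so it can now be based on the proof of section 3.1. Formula (1.4) still involves $2^n$ inversions. A polynomial algorithm for general data is not to be expected, since Zamani and Hladík show that computing $\beta$ is NP-hard already when $A=G+I$ and $B=G-I$ [7; propositions 2.2 and 2.5].
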